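\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{problem}{Problem}
\newtheorem*{defn}{Definition}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Counting the intervals of feasible durations\\ for single-input linear systems with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the set of durations in which a bounded input can steer a linear system between two given states. For the linear inverted pendulum, this set is known to consist of at most two intervals. We consider all controllable single-input systems of order $n\ge2$ with real spectrum and no state constraint. For $n=2$, the description known for the pendulum always holds. For the chain of $n$ integrators, the worst-case number of intervals is $\Theta(n^2)$. Over the whole class, the worst case lies between $2^{n^{1/3}/2}$ and $2^{n^4}$. In particular, no polynomial bound exists, although extremal controls switch at most $n-1$ times. Superpolynomial growth already occurs for a pendulum driven through a suitable cascade of stable first-order lags.
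\end{abstract}

\section{INTRODUCTION}
Online planners often have to change the duration of a motion while keeping its end states. This happens when the axes of a manipulator are synchronized~\cite{KW,ruckig}, or when the step of an exoskeleton is adapted to its user~\cite{BPDP}. With a bounded input, the set $\mT$ of feasible durations need not be an interval. A transfer may be possible quickly, and possible slowly by means of a detour, but impossible in between. The number of intervals governs how $\mT$ can be stored and searched.

Bounds on this number are available for models of low order. For the Linear Inverted Pendulum (LIP), Brunet, P\'etriaux, Di~Meglio and Petit~\cite[Theorem~1]{BPDP} show by a study of the phase portrait that $\mT$ has at most two intervals, and that a second interval is always unbounded. In trajectory generation, the gaps of $\mT$ are called inoperative or blocked intervals. For the triple integrator, also under bounds on velocity and acceleration, at most two gaps are reported~\cite{KW,ruckig}.

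In higher order, much is known about reachable sets at a fixed time, through the Markov moment problem~\cite{KN}. For integrator chains, Hankel determinants give the minimum time~\cite{KS} and the equations of the boundary of the reachable set~\cite{HH}. For real spectra, reachability can be expressed in the real exponential field~\cite{DP}, where definable sets have finitely many components~\cite{wilkie}. We are not aware of earlier work on how the number of intervals grows with the order $n$. The known cases, and the fact that extremal controls switch at most $n-1$ times, suggest a bound of $n$ intervals.

This article shows that such a bound fails by a wide margin. We first extend the theorem of~\cite{BPDP} to every controllable single-input planar system with real spectrum. We then prove that every such system of order $n$ has end states with $\Omega(n^2)$ intervals, and that this order is exact for integrator chains. The principal result is that arbitrarily small perturbations of an equally spaced spectrum can produce $2^{\Omega(n^{1/3})}$ intervals. An upper bound of $2^{n^4}$ holds for all real spectra.

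The upper bounds for general $n$ rest on existing tools: Khovanskii's theorem~\cite{khov}, and the generating function and determinants of~\cite{KN,KS,HH}. The main novelty is in the lower bounds. The superpolynomial one doubles a number of sign changes by repeated folding, a device familiar from Chebyshev polynomials and from deep networks~\cite{telg}. Our work consists in realizing many successive folds in one reachable set, at a polynomial cost in $n$.

Section~\ref{sec:model} introduces the models and the counting problem. Section~\ref{sec:main} collects classical facts and states Theorem~\ref{mainT}, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:replan} draws consequences for replanning.

\section{Linear models and feasibility}\label{sec:model}
\subsection{The LIP and models of higher order}
Throughout the paper, a \emph{system} of order $n\ge2$ is
\begin{equation}\label{sys}
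\dot x=Ax+Bu,\quad x\in\R^n,\quad u\in\mU\triangleq[u_m,u_M],
\end{equation}
where $u_m<u_M$, the pair $(A,B)$ is controllable, and all eigenvalues of $A$ are real. Inputs are measurable, and the state is not constrained.

The LIP $\ddot c=\omega^2(c-u)$, in which $c$ is the center of mass and $u$ the center of pressure, is a system of order two. Inserting $n-2$ first-order lags with rates $\beta_i>0$ gives
\begin{equation}\label{lag}
\begin{aligned}
\ddot c&=\omega^2(c-z_1),\qquad z_{n-1}\triangleq u,\\
\dot z_i&=\beta_i(z_{i+1}-z_i),\qquad 1\le i\le n-2.
\end{aligned}
\end{equation}
This is a system of order $n$, with eigenvalues $\pm\omega$ and $-\beta_i$.

\subsection{Feasibility criterion}
\begin{defn}
A duration $T>0$ is \emph{feasible} if some input with values in $\mU$ steers $x^0$ to $x^f$ in time exactly $T$. The set of feasible durations is denoted $\mT(x^0,x^f)$, or $\mT$.
\end{defn}

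Let $\gamma(t)\triangleq e^{-At}B$ and
\begin{align*}
Y(T)&\triangleq e^{-AT}x^f-x^0,\\
R(T)&\triangleq\Big\{\int_0^T\gamma(t)u(t)\,dt:\ u(t)\in\mU\Big\}.
\end{align*}
Then $T$ is feasible if and only if $Y(T)\in R(T)$. The set $R(T)$ is compact and convex~\cite{LM}, and depends continuously on $(A,T)$ in the Hausdorff distance. Hence $\mT$ is closed in $]0,+\infty[$, and it stays away from $0$ when $x^0\ne x^f$.

\subsection{Problem statement}
\begin{problem}[Number of intervals]
For a given system, let $N$ be the supremum over $(x^0,x^f)$ of the number of connected components of $\mT$. Let $N_n$ be the supremum of $N$ over all systems of order $n$. Estimate $N$ and $N_n$.
\end{problem}

\section{Reachable set analysis and main result}\label{sec:main}
\subsection{Definitions}
A sequence $0<T_1<\dots<T_m$ is \emph{alternating} if $T_i$ is feasible exactly for odd $i$. The set $\mT$ has at least $k$ components if and only if there is an alternating sequence of length $2k-1$.

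For $0\le t_1\le\dots\le t_{n-1}\le T$, let $E_+(t_1,\dots,t_{n-1},T)$ be the state reached from $x^0$ at time $T$ by the bang-bang input that starts with $u_M$ and switches at each $t_i$. The map $E_-$ is defined likewise, starting with $u_m$. Both extend analytically to $\R^n$. A solution of a square system of equations is \emph{nondegenerate} if the Jacobian matrix is invertible there.

Affine changes of state and input, and rescalings of time, do not change $N$. We may thus always assume $u_M-u_m=1$. If $A$ is invertible, we may assume $\mU=[0,1]$. If moreover its eigenvalues $-\lambda_k$ are distinct, we may take $A=-\diag(\lambda_k)$ and give the entries of $B$ any nonzero values.

\subsection{Preliminary results}
The two lemmas below are classical.

\begin{lemma}\label{cheb}
For $p\ne0$, the function $p^\top\gamma$ has at most $n-1$ real zeros, counted with multiplicity. Consequently:
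\begin{itemize}
\item any $n-1$ points, listed with multiplicity, are exactly the zeros of some $p^\top\gamma$;
\item for distinct $t_i$ and $\sum_i r_i\le n$, the vectors $\gamma^{(r)}(t_i)$, $0\le r<r_i$, are linearly independent.
\end{itemize}
\end{lemma}
\begin{proof}
By controllability, $p^\top\gamma$ is not identically zero. It is annihilated by a product of $n$ operators $\frac{d}{dt}-\lambda$ with $\lambda$ real, so Rolle's theorem gives the bound. The consequences follow by linear algebra.
\end{proof}

\begin{lemma}\label{stab}
Let $\xi$ be a nondegenerate solution of $\Phi(\xi)=y$. Suppose that $\Phi_\eta\to\Phi$ in $C^1$ near $\xi$ and $y_\eta\to y$ as $\eta\to0$. Then, for small $\eta$, there are solutions of $\Phi_\eta(\xi_\eta)=y_\eta$ with $\xi_\eta\to\xi$.
\end{lemma}
\begin{proof}
On any small enough closed ball around $\xi$, the map $\zeta\mapsto\zeta-\Phi'(\xi)^{-1}(\Phi_\eta(\zeta)-y_\eta)$ is a contraction of the ball into itself once $\eta$ is small.
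\end{proof}

\subsection{Main result}
\begin{theorem}[Description of $\mT$ in every order]\label{mainT}
Consider controllable single-input systems~\eqref{sys} with real spectrum, of order $n\ge2$.

\emph{(i)} If $n=2$, then $\mT$ has at most two components, and when it has two, the second is unbounded. Thus, for $x^0\ne x^f$, a nonempty $\mT$ equals $[T_1,T_2]$, $[T_1,+\infty[$ or $[T_1,T_2]\cup[T_3,+\infty[$. Moreover, $N_2=2$.

\emph{(ii)} Every system satisfies $N\ge\lfloor(n+1)/8\rfloor^2+1$. If $A$ is invertible, then $N\ge\lfloor(n+1)/4\rfloor^2+1$.

\emph{(iii)} If the eigenvalues are $h,2h,\dots,nh$ for some $h\in\R$, then $N\le\lfloor(n+1)^2/4\rfloor$. The case $h=0$ is the chain of $n$ integrators.

\emph{(iv)} Let $\ell\ge1$ be an integer and $n\ge(2\ell+1)^3$. Arbitrarily close to any real arithmetic progression with $n$ terms, there is a list of real numbers such that every system with these eigenvalues satisfies
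\[
N>\ell\,2^\ell .
\]
If the terms of the progression are distinct and nonzero, the two largest can be left unchanged.

\emph{(v)} For all $n\ge2$,
\[
2^{n^{1/3}/2}\le N_n\le2^{n^4}.
\]
\end{theorem}

Item (i) with eigenvalues $\pm\omega$ is the theorem of~\cite{BPDP}. Items (iii) and (iv) show that the worst case is highly sensitive to the spectrum. It is quadratic for $h,2h,\dots,nh$, and superpolynomial at some spectra arbitrarily close to this one.

\section{Proof of Theorem~\ref{mainT}}\label{sec:proof}
The upper bounds come from counting bang-bang transfers (Sections~\ref{ss:red} to~\ref{ss:up}). Item (ii) is proved in Section~\ref{ss:quad}, and item (iv) in Sections~\ref{ss:curve} to~\ref{ss:end}.

\subsection{Reduction to bang-bang transfers}\label{ss:red}
\begin{lemma}\label{red}
Suppose that $(A,B,\mU,x^0,x^f)$ admits an alternating sequence of length $m$. There is an interval $\mU'$ with the following property. For every $A'$ with real spectrum close enough to $A$, including $A$ itself, and almost every $x'$ near $x^f$, the data $(A',B,\mU',x^0,x')$ satisfy:
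\begin{itemize}
\item the sequence is still alternating;
\item all solutions of $E_+=x'$ and of $E_-=x'$ are nondegenerate;
\item these two equations have together at least $m$ solutions with $0\le t_1\le\dots\le t_{n-1}\le T$ and pairwise distinct values of $T$.
\end{itemize}
\end{lemma}
\begin{proof}
Widen $\mU$ by $\varepsilon$ on each side. This adds to $R(T)$ the set $\{\int_0^T\gamma u:|u|\le\varepsilon\}$, a neighborhood of $0$ by controllability. For small $\varepsilon$, the point $Y(T_i)$ is then interior to $R(T_i)$ for odd $i$ and exterior for even $i$. Since the sets are compact, convex and vary continuously, both properties are open in $(A,x^f,T)$. Controllability is open as well.

By Sard's theorem, almost every $x'$ is a regular value of $E_+$ and $E_-$ and differs from $x^0$. Then $Y(T_0)$ is exterior to $R(T_0)$ for some $T_0\in\,]0,T_1[$. By connectedness, each interval $]T_{i-1},T_i[$, $1\le i\le m$, contains a $T$ with $Y(T)\in\partial R(T)$.

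Let $p$ be an outer normal to $R(T)$ at $Y(T)$. An input realizing $Y(T)$ maximizes $\int_0^Tp^\top\gamma\,u$. By Lemma~\ref{cheb}, it is bang-bang with at most $n-1$ switches.
\end{proof}

By perturbing the diagonal of a triangular form of $A$, we can give $A'$ distinct nonzero real eigenvalues $-\lambda_k$. We drop the primes from now on. In diagonal coordinates, and up to nonvanishing factors, each equation $E_\pm=x^f$ reads
\begin{equation}\label{bb}
\sum_{i=1}^{n-1}(-1)^{i-1}e^{\lambda_kt_i}=a_k+b_ke^{\lambda_kT},\quad 1\le k\le n,
\end{equation}
for some constants $a_k,b_k$.

\subsection{Systems of order two}\label{ss:two}
\begin{lemma}\label{two}
For $n=2$, alternating sequences have length at most three.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{red} to a sequence of length $m$. Normalize to $\mU=[0,1]$ and $\dot x_k=\lambda_k(u-x_k)$, with nonzero $\lambda_1>\lambda_2$. Equations~\eqref{bb} become
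\[
e^{\lambda_kt}=y_k(T)\triangleq a_k+b_ke^{\lambda_kT},\qquad k=1,2.
\]
Here $(a_k,b_k)=(1-x^0_k,\,x^f_k)$ for $E_+$, and $(a_k,b_k)=(x^0_k,\,1-x^f_k)$ for $E_-$.

\emph{1) The length is at most four.} On the interval where $y_1,y_2>0$, solutions correspond to zeros of $F=\lambda_1^{-1}\log y_1-\lambda_2^{-1}\log y_2$. We have
\[
y_1y_2F'=a_2b_1e^{\lambda_1T}-a_1b_2e^{\lambda_2T}.
\]
So $F$ is constant or has at most two zeros. Each of the equations $E_\pm=x^f$ has at most two nondegenerate solutions, and $m\le4$.

\emph{2) Location of the end states if $m=4$.} Each equation now has exactly two solutions with $0\le t\le T$. Moreover $\mT$ is bounded, since a feasible time beyond $T_4$ would contradict step~1.

Let $(t,T)$ and $(t',T')$, with $T<T'$, solve the same equation. Put $\delta_1=t'-t$ and $\delta_2=(T'-t')-(T-t)$, so that $\delta_1+\delta_2>0$. Suppose $\delta_1,\delta_2\ge0$. The longer trajectory then visits the switching point of the shorter one at both times $t$ and $t+T'-T$. Repeating this loop makes $\mT$ unbounded. Therefore $\delta_1\delta_2<0$. From
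\[
b_k=\frac{e^{\lambda_kt'}-e^{\lambda_kt}}{e^{\lambda_kT'}-e^{\lambda_kT}},\quad
a_k=\frac{e^{\lambda_k(t'-T')}-e^{\lambda_k(t-T)}}{e^{-\lambda_kT'}-e^{-\lambda_kT}},
\]
both $b_k$ have the sign of $\delta_1$, and both $a_k$ have the sign of $\delta_2$.

Using this for $E_+$ and for $E_-$, we find that the four coordinates of $x^0$ and $x^f$ are all negative or all larger than $1$. By the symmetry $(u,x_k)\mapsto(1-u,1-x_k)$, assume they are negative. Each half-plane $\{x_k<0\}$ is forward or backward invariant, so every transfer stays in the negative quadrant.

\emph{3) Contradiction.} In this quadrant, let $H=\lambda_1^{-1}\log|x_1|-\lambda_2^{-1}\log|x_2|$. Then
\[
\dot H=u\,\frac{x_2-x_1}{x_1x_2}.
\]
Where $x_1=x_2$, the derivative of $x_2-x_1$ is $(\lambda_2-\lambda_1)(u-x_1)<0$. Thus $H$ is constant on arcs with $u=0$. On arcs with $u=1$, it increases strictly and then decreases strictly, one phase possibly being absent.

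The two switching points of $E_+$ lie on the arc $u=1$ leaving $x^0$, and $H=H(x^f)$ at both. Hence $H(x^0)\le H(x^f)$. The two switching points of $E_-$ lie on the arc $u=1$ arriving at $x^f$, and $H=H(x^0)$ at both. Hence $H(x^f)\le H(x^0)$. This confines $x^f$ to a null set, which Lemma~\ref{red} allows us to avoid.
\end{proof}

Two components do occur for the LIP~\cite{BPDP}. For instance, with $\mU=[-1,1]$, let $x(t)$ be the admissible periodic motion $c=\frac12\sin\omega t$, and let $x^0=x(0)$. As $\dot c(0)>0$, no input returns to $x^0$ at a fixed small time $S>0$. For small $\varepsilon>0$ and $x^f=x(\varepsilon)$, the sequence $\varepsilon<S<\varepsilon+2\pi/\omega$ is then alternating. This proves~(i).

\subsection{Upper bounds in every order}\label{ss:up}
If $\mT$ has at least $k$ components, Lemma~\ref{red} applies with $m=2k-1$. One of the two perturbed equations then has at least $k$ nondegenerate solutions with distinct $T$. It remains to count these.

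\begin{lemma}\label{khov}
One has $N_n\le2^{n^4}$.
\end{lemma}
\begin{proof}
Khovanskii's theorem~\cite{khov} (see also~\cite{BS}) concerns $n$ equations in $n$ positive unknowns that are real linear combinations of $q+1$ monomials with real exponents. It bounds the number of nondegenerate solutions by $2^{q(q-1)/2}(n+1)^q$. In the unknowns $e^{t_i}$ and $e^T$, system~\eqref{bb} has $q=n^2$. The bound is at most $2^{n^4/2+n^3}\le2^{n^4}$.
\end{proof}

\begin{lemma}\label{equal}
Item (iii) holds.
\end{lemma}
\begin{proof}
Use Lemma~\ref{red} with $A'=A$. If $h\ne0$, put $s_i=e^{-ht_i}$ and $s=e^{-hT}$ in~\eqref{bb}. If $h=0$, put $s_i=t_i$ and $s=T$, and use the basis $(-A)^{k-1}B/k!$, in which $\gamma_k(t)=kt^{k-1}$. In both cases, each equation $E_\pm=x^f$ takes the form
\[
\sum_{i=1}^{n-1}(-1)^{i-1}s_i^k=p_k(s),\qquad1\le k\le n,
\]
with polynomials $p_k$ of degree at most $k$. For fixed $T$, the vector $(p_k(s))_k$ is an invertible affine function of $x^f$.

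Define polynomials $c_j(s)$, of degree at most $j$, by
\[
\sum_{j\ge0}c_j(s)z^j=\exp\Big(-\sum_{k=1}^np_k(s)\frac{z^k}k\Big).
\]
At a solution, modulo $z^{n+1}$,
\[
\prod_{i\text{ even}}(1-s_iz)\ \sum_jc_j(s)z^j\equiv\prod_{i\text{ odd}}(1-s_iz).
\]
There are $\alpha=\lfloor n/2\rfloor$ odd indices and $\beta=n-1-\alpha$ even ones. The coefficients of $z^{\alpha+1},\dots,z^n$ on the left vanish, so
\[
\Delta(s)\triangleq\det\big(c_{\alpha+1+i-j}(s)\big)_{0\le i,j\le\beta}=0.
\]
The degree of $\Delta$ is at most $(\alpha+1)(\beta+1)=\lfloor(n+1)^2/4\rfloor$.

For fixed $T$, the map $x^f\mapsto(c_1,\dots,c_n)$ is a polynomial bijection of $\R^n$. The determinant equals $1$ when $c_{\alpha+1}=1$ and the other coordinates vanish. Thus, for almost every $x^f$, neither of the two polynomials $\Delta$ is zero, and the degree bounds the number of values of $T$.
\end{proof}

\subsection{A quadratic lower bound for every system}\label{ss:quad}
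We attach one train of pulses to the start of the motion and another to its end. As $T$ varies, the trains slide past each other, and each collision creates a gap in $\mT$.

\begin{lemma}\label{pulses}
Let $q\ge1$. If $8q\le n+1$, or if $u_m=0$ and $4q\le n+1$, then $N\ge q^2+1$.
\end{lemma}
\begin{proof}
Assume $u_M-u_m=1$ and let $\eta>0$ be small. For $0\le i,j<q$, define the pulses
\begin{align*}
I_i&=\tfrac12+\eta\,[2qi,\,2qi+1],\\
I'_j&=\tfrac12+\eta\,[-2j-1,\,-2j].
\end{align*}
If $u_m\ne0$, put $C=4q^2|u_m|$ and $W=[\frac14,\frac14+(C+2q^2)\eta]$. Let $\chi$ equal $1$ before $\frac14$, equal $0$ after $\frac14+C\eta$, and be affine in between. If $u_m=0$, put $W=\emptyset$ and $\chi=0$. Define, on $[0,1]$,
\begin{align*}
u^0&=u_m\chi+\tfrac12\one_W+\textstyle\sum_i\one_{I_i},\\
u^f&=u_m(1-\chi)+\textstyle\sum_j\one_{I'_j},
\end{align*}
and extend both functions by zero. Choose $x^0=-\int_0^1\gamma u^0$ and $x^f=e^A\int_0^1\gamma u^f$.

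For $\tau=0,1,\dots,2q^2$ and $T=1+\eta\tau$, we get
\begin{align*}
Y(T)&=\int_0^T\gamma(t)\big(u^0(t)+u^f(t-\eta\tau)\big)dt\\
&=\int_0^T\gamma\,(u_m+v_\tau).
\end{align*}
On $W$, the function $v_\tau$ equals $\frac12+u_m(\chi(t)-\chi(t-\eta\tau))\in[0,1]$. Elsewhere it is the sum of the indicators of the $I_i$ and of the $I'_j+\eta\tau$.

For even $\tau$, these pulses have disjoint interiors. So $0\le v_\tau\le1$ almost everywhere, and $T$ is feasible.

An odd $\tau$ equals $2(qi+j)+1$ for exactly one pair $(i,j)$. Two pulses then coincide on an interval $I$, and the union $Z$ of all pulses consists of $2q-1$ disjoint closed intervals. Let $Q$ be the monic polynomial of degree $n-1$ with simple roots at their $4q-2$ endpoints, a root of multiplicity $4q$ at $\frac14$ if $u_m\ne0$, and all other roots at $-1$. The assumptions on $q$ make this possible. By Lemma~\ref{cheb}, some $f=p^\top\gamma$ with $|p|=1$ has exactly the zeros of $Q$.

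The quotient $f(t)/Q(t)$ is the divided difference of $f$ at $t$ and the roots of $Q$. It is continuous in $p$, $t$ and the roots. By Lemma~\ref{cheb} it does not vanish, even when roots merge. By compactness, $|f/Q|$ is bounded above and away from zero on $[0,2]$, uniformly as $\eta\to0$.

Choose the sign of $p$ so that $f/Q<0$. On $[0,2]$, we have $f\ge0$ in $Z$ and $f\le0$ elsewhere. For any $v$ with values in $[0,1]$,
\begin{align*}
\int_0^Tf\,(v_\tau-v)&\ge\int_If-\int_W|f|\\
&\ge c\,\eta^{4q-1}-O(\eta^{4q+1}),
\end{align*}
with $c>0$ independent of $\eta$. For small $\eta$ this is positive, so $T$ is infeasible. We obtain an alternating sequence of length $2q^2+1$.
\end{proof}

Since $N\ge1$ always holds, and since we may take $u_m=0$ when $A$ is invertible, item (ii) follows.

\subsection{Perturbed progressions and a reduced curve}\label{ss:curve}
We turn to (iv). The construction starts from a bang-bang input with many switches. Moving these switches generates all directions of $\R^n$ but $2\ell+1$. In the remaining directions, $\gamma$ induces a curve $\Gamma$. We first show that many Taylor coefficients of $\Gamma$ can be prescribed by moving the eigenvalues.

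Progressions with distinct nonzero terms are dense among all progressions, so it suffices to treat these. After rescaling time, the opposites of the terms are $\bar\lambda_k=\bar\lambda_0+k$ for $0\le k<n$. For $\lambda$ near $\bar\lambda$, we normalize to
\[
A=-\Lambda\triangleq-\diag(\lambda_k),\quad\gamma(t)=(e^{\lambda_kt})_k,\quad\mU=[0,1].
\]
Set
\[
d=2\ell,\quad w=d+1,\quad D=\ell(2d+1),\quad M=n-w.
\]
The integers $w$ and $D$ are coprime, $D\ge w$, and $n\ge w^3$ gives $M\ge(w+1)D$. Only the $\lambda_k$ with
\[
k\in K\triangleq\{d,d+1,\dots,d+wD-1\}
\]
will vary. In particular, the two largest eigenvalues $-\lambda_0$ and $-\lambda_1$ are fixed.

Let $\rho$ belong to $\Sigma\triangleq\{1<\rho_1<\dots<\rho_M<2\}$. The switches will be at the times $\log\rho_a$. Write
\[
\Pi(s)=\prod_{a=1}^M(s-\rho_a)=\sum_m\pi_ms^m,
\]
with $\pi_m=0$ for $m\notin[0,M]$. Let $P=P(\lambda)$ be the matrix with entries $P_{ik}$, $0\le i<w$, $0\le k<n$, defined by
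\[
P_{ik}=\pi_{k-i}\ \ (k\ge M),\qquad P\gamma(\log\rho_a)=0\ \ (\forall a).
\]
The matrix $(\rho_a^{\lambda_k})_{a,\,k<M}$ is invertible by Lemma~\ref{cheb} in order $M$. So $P$ is well defined and analytic in $\lambda$. Its last $w$ columns form a unit triangular matrix. Hence its kernel has dimension $M$ and is spanned by the $\gamma(\log\rho_a)$.

The reduced curve is
\begin{equation}\label{Gamma}
\Gamma_\lambda(s)\triangleq\frac{P\gamma(\log s)}{s^{\bar\lambda_0}\,\Pi(s)}\in\R^w,\qquad s>2.
\end{equation}
By Lemma~\ref{cheb}, a nontrivial combination of its entries has at most $n-1-M=w-1$ zeros, counted with multiplicity. At $\bar\lambda$, row $i$ of $P$ lists the coefficients of $s^i\Pi(s)$, so
\[
\Gamma_{\bar\lambda}(s)=(1,s,\dots,s^d)^\top.
\]
Put $\sigma_j=3+j$ for $0\le j\le\ell$, and define
\[
J_j(\lambda)\triangleq\Big(\frac{\Gamma_\lambda^{(r)}(\sigma_j)}{r!}\Big)_{d<r\le2d},\quad J\triangleq(J_1,\dots,J_\ell).
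\]
Note that $J(\bar\lambda)=0$.

\begin{lemma}\label{rank}
There is $\rho\in\Sigma$ such that, at $\lambda=\bar\lambda$:

\emph{(a)} the differential of $J$ with respect to $(\lambda_k)_{k\in K}$ is onto;

\emph{(b)} the map $z\mapsto(P\Lambda^rz)_{0\le r\le d}$ from $\R^n$ to $(\R^w)^{d+1}$ is onto.
\end{lemma}
\begin{proof}
\emph{1) Two auxiliary matrices.} Treat the $\pi_m$ and new symbols $\mu_m$ as indeterminates. Consider the following matrices, whose columns are indexed by $k\in K$:
\begin{align*}
G_1&=(\pi_{k-i}\,\mu_{k+q}),&&0\le i<w,\ 0\le q<D,\\
G_2&=(\pi_{k-i}\,\bar\lambda_k^r),&&0\le i<w,\ 0\le r\le d.
\end{align*}
Substitute $\pi_m=1$ if $w$ divides $m$, $\mu_m=1$ if $D$ divides $m$, and $0$ otherwise. By the Chinese remainder theorem, $G_1$ becomes a permutation matrix. The matrix $G_2$ splits into $w$ Vandermonde blocks of size $w\times D$, each of rank $w$.

Thus $\det G_1$ and some maximal minor of $G_2$ are nonzero polynomials. They involve only $\pi_0,\dots,\pi_{M-1}$ and fewer than $M$ consecutive $\mu_m$. As $\rho$ ranges over $\Sigma$, the vector $(\pi_0,\dots,\pi_{M-1})$ ranges over an open set. Therefore $\det G_1\ne0$ for some $\rho^*\in\Sigma$ and some real values $\mu^*_m$. Also, $G_2$ consists of columns of the map in (b), so (b) holds for almost every $\rho\in\Sigma$.

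\emph{2) The differential of $J$.} Differentiate $\sum_{k'}P_{ik'}s^{\lambda_{k'}-\bar\lambda_0}$ with respect to $\lambda_k$ at $\bar\lambda$. The result is $\pi_{k-i}s^k\log s$ plus a polynomial of degree less than $M$, and it vanishes at every $\rho_a$. With $L_a=\log\rho_a$, Lagrange interpolation gives
\[
\frac{\partial\Gamma_{\lambda,i}(s)}{\partial\lambda_k}
=\pi_{k-i}\Big(\frac{s^k\log s}{\Pi(s)}+\sum_a\frac{\rho_a^kL_a}{\Pi'(\rho_a)(\rho_a-s)}\Big).
\]
So the Jacobian matrix of $J$ is $G_0(\rho)+G(\rho,L)$, where $G_0$ is rational in $\rho$ with real coefficients and
\[
G_{(i,j,r),k}=\pi_{k-i}\sum_a\frac{\rho_a^kL_a}{\Pi'(\rho_a)(\rho_a-\sigma_j)^{r+1}}.
\]

\emph{3) The rank of $G$ when $L$ is free.} Regard the $L_a$ as independent variables. Let $X(s)=\prod_{j=1}^\ell(s-\sigma_j)^{2d+1}$, which has degree $D$, and set
\[
\mu_m=\sum_a\frac{\rho_a^mL_a}{\Pi'(\rho_a)X(\rho_a)}.
\]
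By the Vandermonde determinant, any $M$ consecutive $\mu_m$ can be prescribed through $L$. At $\rho^*$, choose $L^*$ giving the values $\mu_m^*$.

For $d<r\le2d$ and $1\le j\le\ell$, write $X(s)/(s-\sigma_j)^{r+1}=\sum_{q<D}X_{jrq}s^q$. These polynomials are linearly independent, by uniqueness of partial fractions, and
\[
G_{(i,j,r),k}=\sum_{q<D}X_{jrq}\,\pi_{k-i}\,\mu_{k+q}.
\]
The rows of $G(\rho^*,L^*)$ are thus independent combinations of the rows of the invertible matrix $G_1$. So $G(\rho^*,L^*)$ has full row rank.

\emph{4) Return to logarithms.} Since $G$ is linear in $L$, a nonzero maximal minor of $G$ is the part of top degree in $L$ of the same minor of $G_0+G$. After clearing denominators, the latter is therefore a nonzero polynomial in $(\rho,L)$. Substituting $\rho_a=e^{L_a}$ yields a sum of distinct exponentials in $L$ with polynomial coefficients that are not all zero. This is a nonzero analytic function. So (a) also holds for almost every $\rho\in\Sigma$.
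\end{proof}

Fix such a $\rho$. Let $V$ be an open neighborhood of $\bar\lambda$ in the variables $(\lambda_k)_{k\in K}$, as small as desired. We take it small enough that (a) and (b) hold throughout $V$, and that the $\lambda_k$ remain distinct and nonzero.

\subsection{Doubling the number of sign changes}\label{ss:fold}
For $\lambda\in V$ and $0\le j\le\ell$, define
\begin{align*}
\Phi_{j,\lambda}\triangleq{}&\theta\,\Gamma_\lambda(\sigma_0)+\sum_{i=1}^jm_i\Gamma_\lambda(s_i)\\
&+\sum_{i=j+1}^\ell\big(a_i\Gamma_\lambda(\sigma_i)+b_i\Gamma'_\lambda(\sigma_i)\big).
\end{align*}
This is a function of $w$ real variables $\theta,m_i,s_i,a_i,b_i$, restricted by $m_i>0$ and $|s_i-\sigma_i|<\frac12$. Its Jacobian matrix is invertible everywhere. Otherwise, a nontrivial combination of the entries of $\Gamma_\lambda$ would have a zero at $\sigma_0$ and $\ell$ further double zeros, hence $w$ zeros.

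Let $\mO_j^+(\lambda)$ and $\mO_j^-(\lambda)$ be the sets of values of $\Phi_{j,\lambda}$ with $\theta>0$ and $\theta<0$ respectively. Both are open.

\begin{lemma}\label{fold}
For each $j=0,\dots,\ell$, there exist
\begin{itemize}
\item $\lambda\in V$ with $J_i(\lambda)=0$ for all $i>j$,
\item a polynomial curve $y:\R\to\R^w$ of degree at most $d$,
\item numbers $g_0<g_1<\dots<g_{2^jd}$,
\end{itemize}
such that $y(g_\nu)$ lies in $\mO_j^+(\lambda)$ for even $\nu$ and in $\mO_j^-(\lambda)$ for odd $\nu$.
\end{lemma}
\begin{proof}
For $j=0$, take $\lambda=\bar\lambda$, $g_\nu=\nu$ and $y(g)=\prod_{i=1}^d(i-\frac12-g)\,\Gamma_{\bar\lambda}(\sigma_0)$.

Let $j\ge1$, and let $\lambda$, $y$, $(g_\nu)$ satisfy the statement for $j-1$. Consider the folded curve
\[
\tilde y(g)\triangleq y(g_0+g^2)=\sum_{r=0}^{2d}v_rg^r.
\]
At the $2^jd+1$ points $\pm\sqrt{g_\nu-g_0}$, taken in increasing order, it lies alternately in $\mO^+_{j-1}(\lambda)$ and $\mO^-_{j-1}(\lambda)$. The first sign is $+$, because $d$ is even. The degree has doubled, and we now move the excess terms into $\Gamma$.

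For small $\eta>0$, put $\varepsilon=\eta^{2d+1/2}$. We look for $\lambda(\eta)\in V$ such that
\begin{align*}
J_j(\lambda(\eta))&=\big(-\varepsilon\eta^{-r}v_r\big)_{d<r\le2d},\\
J_i(\lambda(\eta))&=J_i(\lambda)\qquad(i\ne j).
\end{align*}
The first right-hand side is $O(\eta^{1/2})$, and $J_j(\lambda)=0$. Since $J$ is a submersion on $V$, such $\lambda(\eta)$ exist, with $\lambda(\eta)\to\lambda$. Write $\Gamma$ for $\Gamma_{\lambda(\eta)}$, and define a curve of degree at most $d$ by
\[
y_\eta(g)=\sum_{r=0}^d\Big(v_r+\frac{\eta^r\,\Gamma^{(r)}(\sigma_j)}{\varepsilon\,r!}\Big)g^r.
\]
Fix one of the $2^jd+1$ points $g$. The derivatives of $\Gamma$ near $\sigma_j$ are bounded uniformly in $\eta$. Taylor's formula to order $2d$ therefore gives
\begin{equation}\label{key}
y_\eta(g)-\varepsilon^{-1}\Gamma(\sigma_j+\eta g)=\tilde y(g)+O(\eta^{1/2}).
\end{equation}

Let $\Psi_\eta$ be obtained from $\Phi_{j-1,\lambda(\eta)}$ by replacing the term $a_j\Gamma(\sigma_j)+b_j\Gamma'(\sigma_j)$ with
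\[
(\varepsilon^{-1}+a_j)\,\Gamma(\sigma_j+\eta g+\varepsilon b_j)-\varepsilon^{-1}\Gamma(\sigma_j+\eta g).
\]
This expression vanishes at $a_j=b_j=0$. Its derivatives in $a_j$ and $b_j$ tend to $\Gamma_\lambda(\sigma_j)$ and $\Gamma_\lambda'(\sigma_j)$, uniformly on compact sets. Hence $\Psi_\eta\to\Phi_{j-1,\lambda}$ locally in $C^1$.

By Lemma~\ref{stab}, the left-hand side of~\eqref{key} is a value of $\Psi_\eta$, at variables converging to those that represent $\tilde y(g)$. In particular, $\theta$ keeps its sign. Add $\varepsilon^{-1}\Gamma(\sigma_j+\eta g)$ to both sides of this representation. We find that $y_\eta(g)$ is a value of $\Phi_{j,\lambda(\eta)}$, with that same $\theta$ and with
\[
m_j=\varepsilon^{-1}+a_j>0,\qquad s_j=\sigma_j+\eta g+\varepsilon b_j.
\]
There are finitely many points $g$, so a single small $\eta$ works for all of them. Then $\lambda(\eta)$ and $y_\eta$ satisfy the statement for $j$.
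\end{proof}

\subsection{Construction of the end states}\label{ss:end}
\begin{lemma}\label{lift}
For the $\lambda$ given by Lemma~\ref{fold} with $j=\ell$, one has $N\ge\ell2^\ell+1$.
\end{lemma}
\begin{proof}
Write $y(g)=\sum_{r\le d}y_rg^r$. By property (b), for small $\eta>0$ there is $z=O(\eta^{-d})$ with $P\Lambda^rz/r!=\eta^{-r}y_r$ for all $r\le d$. Then $Pe^{\Lambda\eta g}z=y(g)+O(\eta)$ for bounded $g$. Put
\[
Z_\nu=e^{\Lambda\eta g_\nu}z,\quad \bar T=\log(\ell+5),\quad T_\nu=\bar T+\eta g_\nu.
\]
Fix $\eta$ so small that all $T_\nu$ exceed $\log(\ell+4)$, and that $PZ_\nu$ lies in $\mO_\ell^+(\lambda)$ for even $\nu$ and in $\mO_\ell^-(\lambda)$ for odd $\nu$.

The denominator in~\eqref{Gamma} is positive, and the $\gamma(\log\rho_a)$ span the kernel of $P$. So, for each $\nu$,
\begin{equation}\label{rep}
Z_\nu=\sum_{a=1}^Mc_a\gamma(\log\rho_a)+\sum_{i=0}^\ell m_i\gamma(t_i),
\end{equation}
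where $\log3=t_0<t_1<\dots<t_\ell<T_\nu$, the weights $m_1,\dots,m_\ell$ are positive, and $(-1)^\nu m_0>0$.

For $t\ge0$, let $\bar u(t)=1$ if $\Pi(e^t)<0$ and $\bar u(t)=0$ otherwise. This input switches at the times $\log\rho_a$ and vanishes after $\log2$. For $\delta>0$, choose
\[
x^0=-\int_0^{\log2}\gamma\bar u,\qquad x^f=\delta\,e^{-\Lambda\bar T}z.
\]
Then $Y(T_\nu)=\int_0^{T_\nu}\gamma\bar u+\delta Z_\nu$.

\emph{1) Odd $\nu$.} By Lemma~\ref{cheb}, some $f=p^\top\gamma$ has simple zeros at the $\log\rho_a$, double zeros at $t_1,\dots,t_\ell$, and no other zero, since $M+2\ell=n-1$. Choose its sign so that $f(t)\Pi(e^t)\ge0$. Then $\bar u$ minimizes $\int_0^{T_\nu}fu$ among admissible inputs. By~\eqref{rep}, $p^\top Z_\nu=m_0f(t_0)<0$. Hence $T_\nu$ is infeasible for every $\delta>0$.

\emph{2) Even $\nu$.} Let $\kappa_a=1$ if $\bar u$ jumps down at $\log\rho_a$, and $\kappa_a=-1$ otherwise. Move this switch by $\delta\kappa_ac_a$, and set the input to $1$ on each interval $[t_i,t_i+\delta m_i]$, $0\le i\le\ell$. For small $\delta$, and parameters near those in~\eqref{rep}, this gives an admissible input $u_\delta$ on $[0,T_\nu]$.

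View $\delta^{-1}\int_0^{T_\nu}\gamma\,(u_\delta-\bar u)$ as a function of the $n$ variables $c_1,\dots,c_M$, $m_0,\dots,m_\ell$, $t_1,\dots,t_\ell$. As $\delta\to0$, it converges locally in $C^1$ to the right-hand side of~\eqref{rep}, whose Jacobian matrix is invertible by Lemma~\ref{cheb}. By Lemma~\ref{stab}, it takes the value $Z_\nu$ for all small $\delta$. Hence $T_\nu$ is feasible.

For small $\delta$, the $T_\nu$ thus form an alternating sequence of length $2^\ell d+1=2\ell2^\ell+1$.
\end{proof}

Since $V$ is arbitrarily small, this proves (iv).

The upper bound in (v) is Lemma~\ref{khov}. For the lower bound, first let $n\ge343$ and $\ell=\lfloor(n^{1/3}-1)/2\rfloor\ge3$. By (iv),
\[
N_n>3\cdot2^{(n^{1/3}-3)/2}>2^{n^{1/3}/2}.
\]
In the ranges $2\le n\le8$, $8<n\le64$ and $64<n<343$, the quantity $2^{n^{1/3}/2}$ is at most $2$, $4$ and $12$ respectively. Items (i) and (ii), with $A$ invertible, give $N_n\ge2$, $5$ and $17$ in these ranges. The proof of Theorem~\ref{mainT} is complete.

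\section{Consequences for replanning}\label{sec:replan}
The planner of~\cite{BPDP} projects a requested duration onto $\mT$ by bisection, which is valid when $\mT$ is an interval. With several components, bisection approaches an endpoint of one of them, and this need not be the nearest feasible duration. The following corollary shows how many components there can be once actuator dynamics are added to the LIP.

\begin{corollary}
For all $\omega>0$ and all positive rates, system~\eqref{lag} satisfies $N\ge\lfloor(n+1)/4\rfloor^2+1$. If $\ell\ge1$ and $n\ge(2\ell+1)^3$, there are rates $\beta_i$, arbitrarily close to $(2i+1)\omega$, for which $N>\ell2^\ell$.
\end{corollary}
\begin{proof}
The matrix $A$ is invertible, so (ii) applies. For the second claim, apply (iv) to the progression $\omega,-\omega,-3\omega,\dots$, keeping its two largest terms.
\end{proof}

Already for $n=15$, there are end states with at least $17$ intervals. Furthermore, every positive endpoint of a component is the duration of a bang-bang transfer with at most $n-1$ switches. Listing all such transfers is effective in order three~\cite{ruckig}. By (v), the list has no polynomial bound in $n$ over all real spectra.

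These are worst-case statements. Only the input is constrained, and our constructions use very narrow gaps and end states that need not resemble those of a gait.

\section{Conclusion}
The description of feasible durations known for the LIP holds for all controllable single-input planar systems with real spectrum. In order $n$, the worst-case number of intervals is $\Theta(n^2)$ for integrator chains and $2^{n^{\Theta(1)}}$ over all real spectra.

Two gaps remain open. For integrator chains, we have located the coefficient of $n^2$ only between $1/64$ and $1/4$. For general real spectra, the growth exponent of $\log N_n$ lies between $1/3$ and $4$.

\end{document}
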